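\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\mc{\mathcal}
\def\Lt{L^2([0,1])}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Andrews Plots with the Narrowest Bands for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Andrews plot draws data as curves through a linear isometry into $L^2([0,1])$, and a class of points is summarized by a band containing its curves. For Gaussian data we find a plot with the narrowest possible band, with width measured in $L^2$. For every covariance matrix and every coverage probability, the optimum over all linear isometries is attained by a bar chart of the principal component scores with explicit bar widths. Behind this is a sharp inequality: over all Gaussian vectors with given covariance eigenvalues and all boxes of given diameter, the largest probability of lying in the box is attained with independent coordinates. It extends an inequality of Schechtman and Schmuckenschl\"ager from equal eigenvalues to arbitrary spectra. The solution carries over to centered Gaussian vectors in Hilbert space, which have a plot with continuous curves exactly when their eigenvalues have finite entropy.
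\end{abstract}

\section{Introduction}

A picture of a high-dimensional dataset should show how tightly each class is concentrated. A scatterplot can make a class look tight by discarding the directions in which it varies. Andrews plots \cite{andrews} discard nothing, because they send each point $x\in\R^d$ to a curve by a linear isometry $\Phi:\R^d\to\Lt$, classically
\[
\Phi(x)(t)=(u_1^Tx)+(u_2^Tx)\sqrt2\cos(2\pi t)+(u_3^Tx)\sqrt2\sin(2\pi t)+\cdots
\]
with $\{u_k\}$ the basis from principal component analysis (PCA). A class appears as a band of curves, and confidence regions for a mean are also drawn as bands. All isometries give the same distances, but the widths of their bands differ.

Strawn \cite{strawn} and Rimerman and Strawn \cite{rs} proposed choosing the isometry by optimization. They showed that trigonometric plots of PCA scores minimize the mean quadratic variation. The work \cite{rs} then adds a localizing penalty to reduce clutter, and compares plots by inspecting the bands of the classes. It closes with questions about the supremum norm of the curves and about kernel PCA. This suggests optimizing the bands themselves: \emph{which isometry lets the narrowest band contain a prescribed fraction of the curves?}

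For Gaussian data this is a question about the probability of a box when the eigenvalues of the covariance are fixed. If the variances are fixed instead, independent coordinates \emph{minimize} the probability of a centered box \cite{sidak}. The closest sharp result in our direction is due to Schechtman and Schmuckenschl\"ager \cite{ss}, who followed Ball's use of the Brascamp--Lieb inequality \cite{ball}. They proved that the cube maximizes the Gaussian measure of each dilate among symmetric convex bodies in John's position. Their argument settles our question when all non-zero eigenvalues are equal.

For unequal eigenvalues we know of no earlier exact result. Majorizing measures \cite{talagrand} determine Gaussian suprema up to constant factors. Boxes in principal coordinates are used as confidence regions in \cite{cr}. A related extremal property of PCA, for sparse approximation, was conjectured by Mallat and Zeitouni and proved up to a constant in \cite{lt}; see also \cite{gjl}. We do not address that conjecture.

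\subsection{Our Contributions}

We solve the band problem exactly for Gaussian data. Let $\lambda_k$ be the covariance eigenvalues, and let $p(a)$ be the standard normal probability of $[-a,a]$. Theorem \ref{thm2} states that, for every isometry $\Phi$ and every band whose half-width has $L^2$ norm at most $R$,
\[
\Pb\big(\Phi(X)\text{ lies in the band}\big)\le\max_{\sum r_k^2=R^2}\ \prod_k p\big(r_k/\sqrt{\lambda_k}\big).
\]
Equality holds for a bar chart of the PCA scores and a band of constant half-width $R$. For centered data, this plot therefore also maximizes $\Pb(\|\Phi(X)\|_\infty\le R)$.

The main step is the corresponding inequality for boxes, Theorem \ref{thm1}. It implies that every symmetric convex body contains an ellipsoid whose bounding box has at least the Gaussian measure of the body (Corollary \ref{corBody}). Ball's volume ratio theorem for symmetric bodies is a limiting case.

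Theorem \ref{thm2} also covers Gaussian vectors in Hilbert space, the setting of kernel PCA. There a plot with continuous curves exists if and only if $\sum\lambda_k\log(1/\lambda_k)<\infty$. At coverage $1/2$, Corollary \ref{corEnt} evaluates the optimal $R^2$ up to an absolute multiple of $\sum\lambda_k$. When $\sum k^2\lambda_k<\infty$, Corollary \ref{corSmooth} gives one plot that is within absolute factors of both the narrowest band and the optimal smoothness of \cite{rs}.

\subsection{Organization}

Section 2 proves the box inequality and the lemmas on which it rests. Section 3 applies it to Andrews plots. Section 4 contains examples, and Section 5 lists open problems.

\subsection{Notation}

A \emph{box} is a product of compact intervals. A \emph{band} is a set
\[
\{f\in\Lt:|f-f_0|\le r\text{ a.e.}\},\qquad f_0,r\in\Lt,\quad r\ge0,
\]
and its \emph{radius} is $\|r\|_{L^2}$. Let $\varphi$ be the standard normal density, and put $\psi(t)=-\log p(\sqrt t)$. The function
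\[
-\psi'(t)=\frac{\varphi(\sqrt t)}{\sqrt t\,p(\sqrt t)}
\]
decreases strictly from $\infty$ to $0$. We write $t(\lambda)$ for its inverse and set
\[
G(\lambda)=\min_{t>0}\,\big(\lambda t+\psi(t)\big)=\lambda t(\lambda)+\psi(t(\lambda)),\qquad G(0)=0.
\]
The bounds $-\log p\le(1-p)/p$ and $1-p(a)\le2\varphi(a)/a$, and the logarithm of the equation $-\psi'(t)=\lambda$, give
\begin{equation}\label{eqT}
\psi(t(\lambda))\le2\lambda\quad(\lambda>0),\qquad
t(\lambda)=2\log\frac1\lambda-\log\log\frac e\lambda+O(1)\quad(\lambda\le1).
\end{equation}
In particular $G$ is continuous on $[0,\infty)$. Constants in $O(\cdot)$ are absolute. Finally, $\mc L(P)=\frac12\log(P/2\pi)$.

\section{Optimal Boxes for Gaussian Vectors}

We begin with a determinant inequality, which refines a lower bound of Fiedler \cite{fiedler}.

\begin{lemma}\label{lemDet}
Let $A$ be a positive definite $N\times N$ matrix with eigenvalues $a_k$ and orthonormal eigenvectors $u_k$. Put $\pi_{ik}=(e_i^Tu_k)^2$. For all $q\in[0,\infty)^N$,
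\[
\log\det(A+\diag q)\ge\sum_{i,k}\pi_{ik}\log(a_k+q_i).
\]
\end{lemma}

\begin{proof}
For $s\ge0$, let $Y=(A+\diag q+sI)^{-1}$ and $y_{ik}=e_i^TYu_k$. Since $Y$ is symmetric,
\begin{align*}
\tr Y=2\tr Y-\tr(YY^{-1}Y)&=\sum_{i,k}\big(2y_{ik}\,e_i^Tu_k-(a_k+q_i+s)y_{ik}^2\big)\\
&\le\sum_{i,k}\frac{\pi_{ik}}{a_k+q_i+s}.
\end{align*}
Thus $\log\det Y^{-1}-\sum\pi_{ik}\log(a_k+q_i+s)$ is non-increasing in $s$. It tends to $0$ as $s\to\infty$, so it is non-negative at $s=0$.
\end{proof}

Next we introduce the functions to be compared. For a box $K\subset\R^N$, an interior point $a$, and a positive definite matrix $Q$, let
\[
\mc H_K(a,Q)=-\min_{\theta\in\R^N}\log\int_K\exp\Big(\theta^T(x-a)-\tfrac12(x-a)^TQ(x-a)\Big)\,dx.
\]
At the minimizing $\theta$, the normalized integrand is a probability density with mean $a$. Let $C$ be its covariance. The function $\mc H_K+\frac12a^TQa$ is the Legendre transform of the logarithmic Laplace transform of $\mathbf 1_Ke^{-x^TQx/2}$. Hence $\mc H_K$ is smooth, and
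\begin{equation}\label{eqH}
\nabla_a^2\mc H_K=C^{-1}-Q,\qquad\nabla_Q\mc H_K=\tfrac12C.
\end{equation}
The choice $\theta=0$ gives
\begin{equation}\label{eqZero}
\mc H_K(a,Q)\ge\tfrac12\log\det(Q/2\pi)-\log\Pb\big(\mc N(a,Q^{-1})\in K\big),
\end{equation}
with equality if $a$ is the center of $K$. If $a$ is at distance $\delta$ from a facet, one of the choices $\theta=\pm e_i/\delta$ gives
\begin{equation}\label{eqWall}
\mc H_K(a,Q)\ge-1-\log\delta-\log(\text{area of the facet}),
\end{equation}
where the area is $1$ if $N=1$.

In one dimension, write $H(\xi;P)=\mc H_{[-x,y]}(0,P)$ for $\xi=(x,y)\in(0,\infty)^2$. Let $A$ be the variance of the corresponding density $\rho$, and put $\alpha=\rho(-x)$ and $\beta=\rho(y)$. Integration by parts gives
\[
\theta=\beta-\alpha,\qquad x\alpha+y\beta=1-PA.
\]
Also $A\le xy$, because $\rho$ has mean zero. Differentiating, we get $\nabla_\xi H=-(\alpha,\beta)$ and the Hessian form
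\begin{equation}\label{eqHess}
H''[\delta]=\alpha\beta(\delta_1+\delta_2)^2+P(x\alpha\delta_1^2+y\beta\delta_2^2)+\frac{(x\alpha\delta_1-y\beta\delta_2)^2}{A}.
\end{equation}
Here the last term comes from the minimization over $\theta$. For $n\in[0,\infty)^2$, define
\[
F(n;P)=\inf_\xi\Big(H(\xi;P)+\tfrac12(n\cdot\xi)^2\Big).
\]
This function is upper semicontinuous. If $n\in(0,\infty)^2$, then (\ref{eqZero})--(\ref{eqHess}) show that the minimizer $\xi$ exists, is unique, and depends smoothly on $(n,P)$. With $z=n\cdot\xi$, it satisfies
\begin{equation}\label{eqF}
(\alpha,\beta)=zn,\qquad z^2=1-PA,\qquad\nabla_nF=z\xi,\qquad\partial_PF=A/2.
\end{equation}

The next lemma says that an average of these functions, over different values of $P$, is sufficiently convex when the interval is translated. We prove it in Section \ref{secLem}.

\begin{lemma}\label{lemMix}
Let $\bar\xi\in(0,\infty)^2$ and $\mathbf e=(1,-1)$. Take finitely many $P_k>0$ and weights $\pi_k\ge0$ with sum $1$, and set
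\[
\Psi(a,n)=\sum_k\pi_kF(n;P_k)-\tfrac12\big(n\cdot(\bar\xi+a\mathbf e)\big)^2.
\]
If $n$ maximizes $\Psi(0,\cdot)$ on $[0,\infty)^2$, then $n\in(0,\infty)^2$. Moreover, let $A_k$ be the variance belonging to $F(n;P_k)$, and put
\[
\bar A=\sum_k\pi_kA_k,\qquad\bar b=\sum_k\pi_k(1-P_kA_k)\in(0,1).
\]
Then there is a vector $\dot n\in\R^2$ such that
\[
\frac{d^2}{da^2}\Big|_{a=0}\Psi(a,n+a\dot n)\ge\bar b/\bar A.
\]
\end{lemma}

\begin{theorem}\label{thm1}
Let $Y$ be a Gaussian vector in $\R^N$ whose covariance has eigenvalues $\lambda_1\ge\cdots\ge\lambda_N\ge0$. Let $K$ be a box with side lengths $2r_1,\ldots,2r_N$. For every $\tau>0$,
\begin{equation}\label{eqMain}
-\log\Pb(Y\in K)+\tau\sum_{i=1}^Nr_i^2\ \ge\ \sum_{k=1}^NG(\tau\lambda_k).
\end{equation}
Equality holds if the $Y_k$ are independent with variances $\lambda_k$, the box is centered at $\E Y$, and $r_k^2=\lambda_kt(\tau\lambda_k)$ (with $r_k=0$ if $\lambda_k=0$).
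\end{theorem}

\begin{proof}
The equality statement follows from the definition of $G$. By Anderson's inequality \cite{anderson}, translating a symmetric convex set cannot increase its centered Gaussian measure. So we may center both $Y$ and $K$. By adding a small independent noise and slightly enlarging $K$, we may also assume that the covariance $\Sigma$ is invertible and that all $r_i>0$.

Define $\pi_{ik}$ from the eigenvectors of $\Sigma$ as in Lemma \ref{lemDet}. Fix $\eta>0$, $s_0>1$, and $\varepsilon\in(0,1)$. For
\[
a\in\operatorname{int}K,\qquad s\in[1,s_0],\qquad q\in[0,\infty)^N,\qquad n^{(1)},\ldots,n^{(N)}\in[0,\infty)^2,
\]
set $Q=s\Sigma^{-1}+\diag q$, $P_{ik}=s/\lambda_k+q_i$, and $\bar\xi_i=(r_i+\eta+a_i,\,r_i+\eta-a_i)$. Define
\begin{align*}
\Psi_i&=\sum_k\pi_{ik}F(n^{(i)};P_{ik})-\tfrac12(n^{(i)}\cdot\bar\xi_i)^2,\\
\Delta&=\mc H_K(a,Q)-(1-\varepsilon)\sum_i\Psi_i-2\varepsilon N\log s.
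\end{align*}
We show that $\Delta$ has a minimum, and that it occurs at $s=s_0$.

Testing $F$ with $\xi=(\eta/2,\eta/2)\le\bar\xi_i/2$ gives
\[
\Psi_i\le\sum_k\pi_{ik}\mc L(P_{ik})+\psi\Big(\frac{s\eta^2}{4\lambda_1}\Big)-\tfrac38\eta^2|n^{(i)}|^2.
\]
By (\ref{eqZero}) and Lemma \ref{lemDet}, $\mc H_K(a,Q)\ge\sum_{i,k}\pi_{ik}\mc L(P_{ik})$. Therefore
\begin{equation}\label{eqLow}
\begin{split}
\Delta\ge{}&\varepsilon\sum_{i,k}\pi_{ik}\mc L(P_{ik})+\tfrac38(1-\varepsilon)\eta^2\sum_i|n^{(i)}|^2\\
&-N\psi\Big(\frac{s\eta^2}{4\lambda_1}\Big)-2\varepsilon N\log s.
\end{split}
\end{equation}
On a sublevel set of $\Delta$, this bounds $q$ and the $n^{(i)}$, and then (\ref{eqWall}) keeps $a$ away from $\partial K$. Since $\Delta$ is lower semicontinuous, it attains its minimum.

At a minimum each $n^{(i)}$ maximizes $\Psi_i$. So Lemma \ref{lemMix} applies and provides $\bar A_i$, $\bar b_i$, and $\dot n^{(i)}$, and $\Delta$ is smooth near this point. By (\ref{eqH}) and (\ref{eqF}), the condition $\partial\Delta/\partial q_i\ge0$ reads
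\[
C_{ii}\ge(1-\varepsilon)\bar A_i.
\]
Move each $a_i$ by $\delta_i$ and each $n^{(i)}$ by $\delta_i\dot n^{(i)}$. The second variation is non-negative for all $\delta\in\R^N$, so
\[
C^{-1}-Q\succeq(1-\varepsilon)\diag(\bar b_i/\bar A_i).
\]
Taking the trace against $C$ gives $\tr(QC)\le N-(1-\varepsilon)^2\sum_i\bar b_i$. Now replace $(s,q)$ by $(e^\zeta s,e^\zeta q)$. The derivative of $\Delta$ at $\zeta=0$ is
\begin{align*}
\tfrac12\tr(QC)-\tfrac{1-\varepsilon}2\Big(N-\sum_i\bar b_i\Big)-2\varepsilon N
&\le\tfrac\varepsilon2N+\tfrac{\varepsilon(1-\varepsilon)}2\sum_i\bar b_i-2\varepsilon N<0.
\end{align*}
This is possible at a minimum only if $s=s_0$.

By (\ref{eqLow}), the bound
\[
\Delta\ge\varepsilon N\mc L(1/\lambda_1)-N\psi\big(s_0\eta^2/(4\lambda_1)\big)-2\varepsilon N\log s_0
\]
therefore holds everywhere. Evaluate it at $a=0$, $s=1$, $q=0$, and $n^{(i)}=n:=\sqrt{\tau/2}\,(1,1)$. Let $\varepsilon\to0$, then $s_0\to\infty$, then $\eta\to0$. Since $\sum_i\pi_{ik}=1$, we obtain
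\[
\mc H_K(0,\Sigma^{-1})+\tau\sum_ir_i^2\ge\sum_kF(n;1/\lambda_k).
\]
By (\ref{eqZero}), $\mc H_K(0,\Sigma^{-1})=\sum_k\mc L(1/\lambda_k)-\log\Pb(Y\in K)$. Using (\ref{eqZero}) in one dimension and centering the interval,
\[
F(n;1/\lambda)\ge\mc L(1/\lambda)+\inf_{r>0}\big(\psi(r^2/\lambda)+\tau r^2\big)=\mc L(1/\lambda)+G(\tau\lambda).
\]
This proves (\ref{eqMain}).
\end{proof}

\paragraph{Discussion} The argument is a deterministic counterpart of Eldan's stochastic localization \cite{eldan}, which suggested it. As the precision $Q$ grows, the walls of the box stop mattering and only Lemma \ref{lemDet} remains. The difficulty is that coordinate $i$ sees a mixture of eigenvalues, with weights $\pi_{ik}$. Lemma \ref{lemMix} shows that such mixing is never an advantage.

\subsection{Two lemmas on truncated Gaussians}\label{secLem}

Lemma \ref{lemMix} depends on a monotonicity property of truncated Gaussian densities whose two end values have a fixed ratio.

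\begin{lemma}\label{lemMono}
Fix $h>0$, and put $\kappa_0=h/\sinh h$ and $W(\Lambda)=(\Lambda-e^{-h})(e^h-\Lambda)$. For $s\ge0$, let $\Lambda$ have density $\rho\propto\exp(-\kappa_0\Lambda+sW)$ on $[e^{-h},e^h]$, with mean $\mu$ and variance $v$. Set
\[
\kappa=1/\mu,\qquad j=v/\mu^2,\qquad\Omega=\kappa^2+j.
\]
Then $\Omega\le1$, $\kappa$ is strictly decreasing in $s$, and $\Omega-\sqrt2\kappa$ is non-increasing in $s$.
\end{lemma}

\begin{proof}
Let $f=(\Lambda-\mu)^2-\gamma(\Lambda-\mu)-v$ be the monic quadratic orthogonal to $1$ and $\Lambda$. Within this proof, put
\begin{gather*}
D=\cosh h-\mu,\qquad T=\mu D/v,\qquad P=2sv,\qquad b=1-P,\\
g=2-\gamma\mu/v,\qquad S=2T-2+g,\qquad V=\E f^2/v^2,\qquad J=gj+V/S.
\end{gather*}
Then $W=\text{const}+B(\Lambda-\mu)-f$, where $B=2D-\gamma=j\mu S$.

\emph{Two inequalities.} For a unimodal law with finite fourth moment, the squared skewness minus the excess kurtosis is at most $186/125$ \cite{kmv}. That difference equals $2-V$, so
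\[
V\ge\tfrac12.
\]
Next let $Z=(\Lambda-\cosh h)^2=\sinh^2h-W$. Then
\[
\E[\cosh h-\Lambda\mid Z]=\phi(Z):=\sqrt Z\tanh(\kappa_0\sqrt Z).
\]
Since $\phi$ is positive and increasing, $D>0$ and $Bv=\Cov(\Lambda,W)=\Cov(\phi(Z),Z)>0$. In particular $S>0$. Since $\phi(Z)/Z$ decreases, the mean-zero function $\phi(Z)-DZ/\E Z$ changes sign once, from positive to negative. Its covariance with $Z$ is thus at most $0$, which says that
\[
B+\frac{Vv}B=\frac{\Var W}{\Cov(\Lambda,W)}\ge\frac{v+D^2}D.
\]
Dividing by $\mu$ gives $jS+V/S\ge1/T+jT$, that is,
\begin{equation}\label{eqRefl}
J\ge1/T-j(T-2).
\end{equation}

\emph{Three identities.} Write $\rho'/\rho=\theta-2s(\Lambda-\mu)$, where $\theta=2sD-\kappa_0$. The function $\Lambda\rho$ has equal values at the two endpoints, and $\theta=\int\rho'<0$. So for every polynomial $\chi$, integration by parts gives
\[
-\theta\,\frac{\chi(e^h)-\chi(e^{-h})}{2\sinh h}=\E\big[\Lambda\chi'+\chi\,(1+\Lambda\rho'/\rho)\big].
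\]
The choice $\chi=1$ gives $\theta=-b/\mu$. Hence $b>0$ and
\[
1+\Lambda\rho'/\rho=\big(\theta-2s(\gamma+\mu)\big)(\Lambda-\mu)-2sf.
\]
The choices $\chi=1$, $\Lambda-\mu$, and $f$ now give, in order,
\begin{equation}\label{eqStein}
\kappa_0\mu=1+P(T-1),\qquad b(1-\Omega)=P(2-g)j,\qquad g=PV+b\kappa^2S.
\end{equation}
In particular $g\ge P/2$, and the second identity yields
\begin{equation}\label{eqJ}
j\ge(1-\kappa^2)w,\qquad\text{where }w=b/(1+P).
\end{equation}

\emph{Reduction.} We have $d\mu/ds=Bv>0$ and $dv/ds=\gamma Bv-Vv^2$. So $\kappa$ decreases, and
\[
\Theta:=\frac{d\Omega}{d\kappa}=2\kappa(1+v)-\frac{dv}{d\mu}=2\kappa+\mu J.
\]
By (\ref{eqStein}), $\Omega=1$ at $s=0$. It therefore suffices to show $\Theta\ge\sqrt2$. Suppose that $\Theta<\sqrt2$. Then $\kappa<1/\sqrt2$ and
\begin{equation}\label{eqContra}
0<J<\kappa(\sqrt2-2\kappa)\le\tfrac14.
\end{equation}

\emph{Step 1: $P>1/3$.} The last identity in (\ref{eqStein}) and the arithmetic-geometric mean inequality give
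\[
\Theta=2\kappa+\frac{PVj}\kappa+b\kappa Sj+\frac V{\kappa S}\ge2\kappa+\frac{Pj}{2\kappa}+\sqrt{2bj}.
\]
Insert (\ref{eqJ}), and use $\sqrt{1-\kappa^2}\ge1-(\sqrt2-1)\kappa$, $Pw\le1/4$, and $bw\le1$. As $\sqrt2-\frac18>\frac54$,
\[
\Theta\ge\sqrt{2bw}+\frac{5\kappa}4+\frac{Pw}{2\kappa}\ge\sqrt w\,\Big(\sqrt{2b}+\sqrt{5P/2}\Big).
\]
Thus $\Theta^2\ge2w(1+\sqrt{5bP})$. This is at least $2$ when $5b^3\ge4P$, which holds for $P\le1/3$. Hence $P>1/3$ and $g>1/6$.

\emph{Step 2: an upper bound for $\mu$.} By (\ref{eqRefl}) and (\ref{eqContra}), $\sigma:=T-2>0$. Add $g$ times (\ref{eqRefl}) to $\sigma$ times the inequality $J\ge gj+1/(2S)$. This gives
\[
J\ge\frac{2gS+\sigma T}{2ST(g+\sigma)}.
\]
Since $S=2\sigma+2+g$,
\begin{multline*}
(4\sigma+\tfrac83)(2gS+\sigma T)-2ST(g+\sigma)\\
=(10g-\tfrac43)\sigma^2+(6g^2+\tfrac{32}3g-\tfrac83)\sigma+\tfrac43g^2+\tfrac83g.
\end{multline*}
The right side increases with $g$. At $g=1/6$ it equals $\frac13\sigma^2-\frac{13}{18}\sigma+\frac{13}{27}$, which has negative discriminant. Therefore
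\[
4T-\frac{16}3>\frac1J>\frac{\mu^2}{\sqrt2\mu-2}\ge\max\Big(4,\ \frac23\mu+\frac32\Big).
\]
The last bound holds because $(1-\frac{2\sqrt2}3)\mu^2-(\frac{3\sqrt2}2-\frac43)\mu+3$ also has negative discriminant. We conclude that
\begin{equation}\label{eqUp}
T>7/3\qquad\text{and}\qquad\mu<6T-41/4.
\end{equation}

\emph{Step 3: a lower bound for $\mu$.} Put $L=\kappa_0\mu=T-b(T-1)$ and $\delta=jT$. Then $\cosh h=\mu(1+\delta)$, and by (\ref{eqJ}),
\[
h\coth h=L(1+\delta)\ge(1+P)(1+2j)\ge1+P+2b(1-\kappa^2)\ge2.
\]
So $h>1.9$. The function $e^{-h\coth h}\cosh h$ has logarithmic derivative $(h-\tanh h)/\sinh^2h>0$, and it exceeds $0.46$ at $h=1.9$. Using $\log(1+\delta)\le\frac23\delta+\log\frac32-\frac13$, we get
\[
\mu\ge0.46\,\frac{e^{L(1+\delta)}}{1+\delta}\ge0.427\exp\big(L+\delta(L-\tfrac23)\big).
\]
Since $P>1/3$, we have $L-\frac23\ge(1+P)T/4$. By (\ref{eqJ}), the last exponent is at least
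\[
T+b\big((T/2-1)^2-\kappa^2T^2/4\big)\ge T-\frac1{6y^2},\qquad\text{where }y=\frac\mu T.
\]
Hence $ye^{1/(6y^2)}\ge0.427e^T/T>1.88$. The left side is convex in $y$, and is less than $1.81$ at $y=1/3$ and at $y=1.7$. As $y\ge L/T\ge P>1/3$, we must have $y>1.7$. Then
\[
\mu>0.4e^T\ge6(1+T-\log15)>6T-41/4,
\]
which contradicts (\ref{eqUp}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemMix}]
We omit the index $k$ from the minimizers $\xi=(x,y)$ and from quantities built from them. Write $\ell=x+y$, $\bar\xi=(\bar x,\bar y)$, and $\bar\ell=\bar x+\bar y$.

Suppose that $n$ is on the boundary, say $n_2=0$. Consider the minimizers for $n'=n+(\varepsilon,\varepsilon)$ as $\varepsilon\downarrow0$. The values $F(n';P_k)$ stay bounded, hence so do $H$ and $z$. By (\ref{eqWall}), $x$ and $y$ stay away from $0$. Since $\beta=\varepsilon z\to0$, the point $\xi$ leaves every compact subset of $(0,\infty)^2$, so $\ell\to\infty$. Now
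\[
F(n';P_k)-F(n;P_k)\ge\varepsilon n_1x\ell+\tfrac12\varepsilon^2\ell^2,
\]
while $\frac12(n\cdot\bar\xi)^2$ increases by only $\varepsilon n_1\bar x\bar\ell+\frac12\varepsilon^2\bar\ell^2$. This contradicts maximality.

Thus $n$ is interior. With $\bar z=n\cdot\bar\xi$, stationarity and (\ref{eqF}) give $\sum\pi_kz\xi=\bar z\bar\xi$, and so $\bar b=\sum\pi_kz^2=\bar z^2$. Let $\langle\cdot\rangle$ denote the average over $k$ with weights $\pi_kz^2/\bar z^2$. By symmetry, assume $\nu:=n_1-n_2\ge0$. Put $n_0=\sqrt{n_1n_2}$, $c=\bar z/\bar A$, and
\[
\kappa=\frac{n_0\ell}z,\qquad\bar\kappa=\frac{n_0\bar\ell}{\bar z},\qquad j=\frac{\nu^2A}{z^2},\qquad\omega=\frac{n_0(\bar xy-\bar yx)}{z\bar z}.
\]
Then $\langle\omega\rangle=0$ and $\nu\omega=\kappa-\bar\kappa$.

Let $m=(n_1\bar x,-n_2\bar y)$. We choose
\[
\dot n=-\zeta n-m/\bar A,\qquad\text{where }2\zeta\bar z=\nu-m\cdot\bar\xi/\bar A.
\]
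The identity $\bar z\,m\cdot\xi-z\,m\cdot\bar\xi=-n_0^2\bar\ell(\bar xy-\bar yx)$ shows that
\[
\dot n\cdot\xi=z(\zeta-\nu/\bar z+c\bar\kappa\omega),\qquad\dot n\cdot\bar\xi=\zeta\bar z-\nu,\qquad\dot n\cdot\mathbf e=-\zeta\nu-c.
\]
So the quadratic term subtracted in $\Psi(a,n+a\dot n)$ has second derivative
\begin{equation}\label{eqQuad}
(\nu+\dot n\cdot\bar\xi)^2+2\bar z\,\dot n\cdot\mathbf e=\zeta^2\bar z^2-2\zeta\nu\bar z-2\bar b/\bar A.
\end{equation}
Because $F$ is a non-degenerate minimum, its second derivative in the direction $\dot n$ is
\begin{equation}\label{eqFpp}
F''=\min_{\delta\in\R^2}\Big(H''[\delta]+(n\cdot\delta+\dot n\cdot\xi)^2+2z\,\dot n\cdot\delta\Big).
\end{equation}
Use the coordinates $U=n_1x\delta_1-n_2y\delta_2$ and $V=n_0(\delta_1+\delta_2)$. By (\ref{eqHess}), (\ref{eqF}), and $xy\ge A$,
\[
H''[\delta]=U^2/A+(z^2+P_kxy)V^2\ge U^2/A+V^2.
\]
Also
\[
z\,n\cdot\delta=\nu U+z\kappa V,\qquad z\,m\cdot\delta=\bar z(U+z\omega V).
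\]
Set $\chi=\omega/\sqrt2$ and $w=\zeta+c\chi$. Bound the square in (\ref{eqFpp}) below by $2wz(n\cdot\delta+\dot n\cdot\xi)-w^2z^2$. The terms linear in $\delta$ then add up to $2c\big((\nu\chi-1)U+z(\kappa\chi-\omega)V\big)$. Minimizing over $U$ and $V$ gives
\[
F''\ge z^2\Big(2w(\zeta-\nu/\bar z+c\bar\kappa\omega)-w^2-c^2(\kappa\chi-\omega)^2\Big)-c^2A(1-\nu\chi)^2.
\]
Sum with weights $\pi_k$, use $\langle\chi\rangle=0$, and subtract (\ref{eqQuad}). The second derivative of $\Psi$ is at least $\bar b/\bar A+c^2\bar z^2\Gamma$, where, with $\Omega=\kappa^2+j$,
\[
\Gamma=\Big\langle2\nu\chi A/z^2+2(\kappa+\bar\kappa)\chi\omega-\omega^2-(1+\Omega)\chi^2\Big\rangle.
\]

It remains to show that $\Gamma\ge0$. If $\nu=0$, then $\theta=\beta-\alpha=0$, so $x=y$ for every $k$. Then $\bar x=\bar y$ and $\omega=0$, so $\Gamma=0$.

If $\nu>0$, let $e^{2h}=n_1/n_2=\alpha/\beta$, and map $[-x,y]$ onto $[e^{-h},e^h]$ by the increasing affine map. Each density becomes a member of the family in Lemma \ref{lemMono}, with the same $h$ for all $k$. Its mean is $1/\kappa$ and its variance is $j/\kappa^2$, so our notation agrees with that lemma. Using $\Omega\le1$ and $\langle\kappa\rangle=\bar\kappa$,
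\begin{align*}
\nu^2\Gamma&=\Big\langle\sqrt2(\kappa-\bar\kappa)\Omega-\tfrac12(3+\Omega)(\kappa-\bar\kappa)^2\Big\rangle\\
&\ge\sqrt2\,\big\langle(\kappa-\bar\kappa)(\Omega-\sqrt2\kappa)\big\rangle.
\end{align*}
The last average is the covariance of $\kappa$ with a non-decreasing function of $\kappa$, so it is non-negative.
\end{proof}

\subsection{Gaussian measure of symmetric convex bodies}

Theorem \ref{thm1} has the following geometric form, which is sharp for every centered box.

\begin{corollary}\label{corBody}
Every convex body $K=-K\subset\R^d$ contains a centered ellipsoid whose semi-axes $a_k$ satisfy $\Pb(Z\in K)\le\prod_kp(a_k)$, where $Z$ is a standard Gaussian vector.
\end{corollary}

\begin{proof}
Let $M$ minimize $\tr\psi(M)$ among positive definite matrices with $v^TMv\le1$ for all $v$ in the polar body $K^\circ$. If $t_k$ are its eigenvalues, then $K$ contains an ellipsoid with semi-axes $\sqrt{t_k}$. John's multiplier rule \cite{john} gives a finite sum
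\[
-\psi'(M)=\sum_ic_iv_iv_i^T,\qquad c_i>0,\quad v_i\in K^\circ,\quad v_i^TMv_i=1.
\]
The covariance of $Y=(\sqrt{c_i}\,v_i^TZ)_i$ has non-zero eigenvalues $\lambda_k=-\psi'(t_k)$. If $Z\in K$ then $|Y_i|\le\sqrt{c_i}$ for all $i$. Since $\sum c_i=\sum\lambda_kt_k$, Theorem \ref{thm1} with $\tau=1$ gives $-\log\Pb(Z\in K)\ge\sum\psi(t_k)$.
\end{proof}

Applying this to $\varepsilon K$ and letting $\varepsilon\to0$ gives an inscribed ellipsoid with $\operatorname{vol}K\le\prod_k2a_k$. This is Ball's theorem that the cube has the largest volume ratio among symmetric bodies \cite{ball}.

\section{Andrews Plots with Optimal Bands}

In this section $X$ is a centered Gaussian vector in a separable real Hilbert space, such as $\R^d$. Its covariance has an orthonormal eigenbasis $\{u_k\}$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. A non-zero mean would only translate the bands. A \emph{plot} is a linear isometry from this space into $\Lt$. We say that $X$ has \emph{finite entropy} if $\sum\lambda_k\log(1/\lambda_k)<\infty$, which is automatic in $\R^d$.

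\begin{theorem}\label{thm2}
Suppose that $X$ has finite entropy, and let $R>0$. There is a unique $\tau>0$ such that the numbers $t_k=t(\tau\lambda_k)$ satisfy $\sum\lambda_kt_k=R^2$. Put $\mc P(R)=\prod_kp(\sqrt{t_k})$. This function increases continuously from $0$ to $1$, and the following hold.
\begin{enumerate}
\item For every plot $\Phi$ and every band $\mc B$ of radius at most $R$,
\[
\Pb(\Phi(X)\in\mc B)\le\mc P(R).
\]
\item Let $I_k\subset[0,1]$ be disjoint intervals of lengths $w_k=\lambda_kt_k/R^2$. The plot
\[
\Phi_*(x)=\sum_k\langle x,u_k\rangle\,w_k^{-1/2}\mathbf 1_{I_k}
\]
satisfies $\Pb(\|\Phi_*(X)\|_\infty\le R)=\mc P(R)$.
\item For each $\eta>0$, there is a plot $\Phi$ such that $\Phi(X)$ is almost surely continuous and $\Pb(\|\Phi(X)\|_\infty\le(1+\eta)R)\ge\mc P(R)$.
\end{enumerate}
If $X$ has infinite entropy, then every band has probability zero under every plot. In particular, $\|\Phi(X)\|_\infty=\infty$ almost surely.
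\end{theorem}

\begin{proof}
Fix a plot $\Phi$ and a band $\mc B$ with half-width $r$, where $\|r\|_{L^2}\le R$. Let $\chi_1,\ldots,\chi_N$ be the $L^2$-normalized indicators of the $N=2^m$ dyadic intervals of length $1/N$. If $\Phi(X)\in\mc B$, then the Gaussian vector $Y=(\langle\Phi(X),\chi_i\rangle)_i$ lies in a fixed box with half-sides $r_i=\langle r,\chi_i\rangle$. Bessel's inequality gives $\sum r_i^2\le R^2$.

The covariance of $Y$ is a compression of the compact covariance operator of $\Phi(X)$. These compressions converge in norm as $m\to\infty$, so their $k$th eigenvalues converge to $\lambda_k$. Theorem \ref{thm1} and Fatou's lemma give
\begin{equation}\label{eqBand}
-\log\Pb(\Phi(X)\in\mc B)+\tau R^2\ge\sum_kG(\tau\lambda_k)\qquad\text{for all }\tau>0.
\end{equation}
If the entropy is infinite, the right side is infinite by (\ref{eqT}). This proves the last assertion.

If the entropy is finite, (\ref{eqT}) and dominated convergence show that $\sum\lambda_kt(\tau\lambda_k)$ is continuous in $\tau$ and decreases strictly from $\infty$ to $0$. Likewise $\sum\psi(t(\tau\lambda_k))$ increases continuously from $0$ to $\infty$. This gives the statements about $\tau$ and $\mc P$. For the chosen $\tau$, the right side of (\ref{eqBand}) equals $\tau R^2-\log\mc P(R)$, which proves part 1.

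Write $\langle X,u_k\rangle=\sqrt{\lambda_k}Z_k$ with independent standard normal $Z_k$. On $I_k$ we have $\Phi_*(X)=RZ_k/\sqrt{t_k}$, which proves part 2.

For part 3, choose $m_k\ge1$ with $\sum m_kw_k\le1+\eta$, and with $m_k\to\infty$ if the dimension is infinite. Take disjoint intervals $I_k'$ of lengths $m_kw_k/(1+\eta)$. Let $\Phi(u_k)$ be a smooth unit vector supported inside $I_k'$ with $\Phi(u_k)^2\le(1+\eta)/|I_k'|$. The $k$th term of $\Phi(X)$ is then bounded by $(1+\eta)R|Z_k|/\sqrt{m_kt_k}$, which gives the probability bound. Since $\sum\Pb(Z_k^2>t_k)\le\sum\psi(t_k)<\infty$, the suprema of these terms tend to $0$ almost surely. Their supports are disjoint, so the series converges uniformly.
\end{proof}

Let $R_{1/2}$ be the least radius of a band that contains half of the curves in some plot, so that $\mc P(R_{1/2})=1/2$. Its order of magnitude could also be extracted from majorizing measures \cite{talagrand}. Theorem \ref{thm2} gives its square up to an additive constant.

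\begin{corollary}\label{corEnt}
If $\sum\lambda_k=1$ and $X$ has finite entropy, then
\[
R_{1/2}^2=\sum_k\lambda_k\Big(2\log\frac1{\lambda_k}-\log\log\frac e{\lambda_k}\Big)+O(1).
\]
\end{corollary}

\begin{proof}
Inequality (\ref{eqBand}) with $\tau=1$ gives $R_{1/2}^2\ge\sum\lambda_kt(\lambda_k)-\log2$. For $\tau=\frac12\log2$, the first bound in (\ref{eqT}) gives coverage at least $1/2$, so $R_{1/2}^2\le\sum\lambda_kt(\tau\lambda_k)$. Apply the second part of (\ref{eqT}) to both sums.
\end{proof}

Among plots with periodic curves, the least mean quadratic variation is $4\pi^2\sum_k\lfloor k/2\rfloor^2\lambda_k$ \cite[Corollary 1]{rs}. Up to constants, one need not choose between this smoothness and narrow bands.

\begin{corollary}\label{corSmooth}
There is an absolute constant $C$ with the following property. If $\sum\lambda_k=1$ and $\sum k^2\lambda_k<\infty$, then some plot $\Phi$, with $\Phi(X)$ periodic, satisfies
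\[
\E\|\Phi(X)'\|_{L^2}^2\le C\sum_k\lfloor k/2\rfloor^2\lambda_k
\quad\text{and}\quad
\Pb\big(\|\Phi(X)\|_\infty\le CR_{1/2}\big)\ge\tfrac12.
\]
\end{corollary}

\begin{proof}
Set $\Phi(u_1)=1$. This suffices in dimension one. Otherwise, put
\[
S_0=\sum_{k\ge2}\lambda_k\log k,\qquad S_2=\sum_{k\ge2}k^2\lambda_k,\qquad M=\sqrt{S_2/S_0}>2,\qquad M_m=M^{2^m}.
\]
For each integer $m$ with $M_m\ge2$, let block $m$ consist of the indices $k\in(M_{m-1},M_m]$, and let $L_m$ be the sum of its eigenvalues. Then $\sum_mL_m\log M_m\le2S_0$ and $\sum_{m\le0}M_m\le2M$.

Give each block $m\le0$ its own interval, of length
\[
w_m=\frac18\Big(\frac{L_m\log M_m}{S_0}+\frac{M_m}M\Big).
\]
These intervals fit disjointly in $[0,1/2]$. The blocks $m\ge1$ share the interval $[1/2,1]$, with $w_m=1/2$. If block $m$ contains $k$ and its interval starts at $t_0$, let
\[
\Phi(u_k)(t)=\sqrt{2/w_m}\,\sin\big(2\pi k(t-t_0)/w_m\big)
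\]
on that interval, and $0$ elsewhere. These functions are orthonormal, and $\|\Phi(u_k)'\|_{L^2}\le16\pi\max(k,M)$. As $M^2\sum_{k\ge2}\lambda_k\le S_2/\log2$, the first bound follows.

On its interval, block $m$ contributes a Gaussian trigonometric polynomial of degree at most $M_m$ and pointwise variance at most $2L_m/w_m$. By Bernstein's inequality, its supremum is at most twice its maximum over $\lceil8M_m\rceil$ equally spaced points. Outside an event of probability $M_m^{-3}$, the supremum is therefore $O(\sqrt{L_m\log M_m/w_m})$. These probabilities sum to less than $1/4$.

For $m\le1$ this bound is $O(\sqrt{S_0})$, and the supports are disjoint. For $m\ge2$ we have $L_m\le S_2/M_m\le S_0/\sqrt{M_m}$, so the bounds sum to $O(\sqrt{S_0})$. Thus $\|\Phi(X)\|_\infty\le2+O(\sqrt{S_0})$ with probability at least $1/2$.

Finally, $\lambda_k\le1/k$ and Corollary \ref{corEnt} give $S_0\le R_{1/2}^2+O(1)$. Also $R_{1/2}$ is bounded below by an absolute constant, because $\Pb(\|X\|\le R_{1/2})\ge1/2$ while $\E e^{-4\|X\|^2}\le1/3$. The second bound follows.
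\end{proof}

\section{Examples}

\subsection{White and spiked covariances}

If $\lambda_1=\cdots=\lambda_d=1/d$, then $t_k=R^2$, the bars have equal widths, and $\mc P(R)=p(R)^d$. This is the case covered by \cite{ss}.

Now let one eigenvalue equal $1/2$ and $d$ others equal $1/(2d)$, with $d$ large. Corollary \ref{corEnt} gives $R_{1/2}^2=\log d-\frac12\log\log d+O(1)$. At this radius $\tau\ge\frac12\log2$, so $t_1=O(1)$. The leading component carries half of the variance, yet its bar has width only $O(1/\log d)$.

\subsection{Slowly decaying spectra}

Let $\lambda_k=1/(k\log^\gamma k)$ for large $k$. This is the spectrum of a Gaussian vector for every $\gamma>1$, but a plot with bounded curves exists only for $\gamma>2$.

Near this threshold the choice of plot is decisive. For large $n$, let
\[
\lambda_{2n}=\lambda_{2n+1}=\frac1{n(\log n)^2(\log\log n)^2}.
\]
The entropy is finite, so Theorem \ref{thm2} provides a plot with continuous curves. By a theorem of Paley and Zygmund \cite[Chapter 8]{kahane}, a Gaussian Fourier series $\sum a_n(Z_n\cos2\pi nt+Z_n'\sin2\pi nt)$ is almost surely unbounded if
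\[
\sum_m\Big(\sum_{2^m\le n<2^{m+1}}a_n^2\Big)^{1/2}=\infty.
\]
Here the $m$th term has order $1/(m\log m)$. So the classical Andrews plot of the PCA scores has unbounded curves.

\section{Conclusion}

For Gaussian data, the narrowest band is obtained by giving each principal component its own part of the horizontal axis. We have not classified all optimal plots, and the equality cases of Theorem \ref{thm1} remain to be determined. Corollary \ref{corSmooth} also leaves open the exact trade-off between width and smoothness.

Our lower bound uses the Gaussian density, and we do not know the optimum for a general dataset. For the plane curves of \cite{strawn}, bands become tubes and intervals become discs. Extending our proof to that setting would require a substitute for Lemma \ref{lemMono}.

\end{document}
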